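# The Exact Price of Per-Round Safety in Linearly Constrained Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits in which the arm selection probabilities must satisfy unknown linear constraints in every round, with probability at least $1-\delta$. Earlier work gives $\widetilde O(\sqrt T)$ regret bounds and worst-case lower bounds. We determine the optimal regret on a fixed instance, including its constant, when the optimal mixture of arms is unique. For an unknown horizon it is $\Gamma\sqrt{8T\log\log T}$ on almost every instance. For a known horizon and $\delta\to0$ it is $\Gamma\sqrt{8T\log(1/\delta)}$. Here $\Gamma$ is the sum, over the constraints, of the shadow price times the Cramér–Rao standard deviation. One algorithm, SafeLinCon, attains both rates. The first lower bound holds even for policies that violate the constraints in a vanishing fraction of rounds. The results cover independent arms, structured arms, and tabular episodic Markov decision processes with one constraint.

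## 1 Introduction

In a multi-armed bandit (MAB), a learner plays one of $N$ arms in each of $T$ rounds and observes only the outcome of that arm. Without constraints, the cost of learning is known exactly: Lai and Robbins (1985) found the smallest possible regret on each instance, together with its constant.

Many applications also require a minimum quality of service. Saxena et al. (2020) ask that the probability of a reward be at least $\eta$ in every round. Their algorithm, LinConTS, solves a linear program (LP) at a Thompson sample. Their analysis concerns the cumulative shortfall, in which a surplus in one round cancels a deficit in another, and they leave lower bounds and more general constraints open. We study the requirement without cancellation. It arises in the following settings, of which the first two are theirs.

**Weblink selection:** A provider maximizes revenue subject to a minimum click-through rate. Relevant links shown to later visitors do not compensate the earlier ones.

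**Wireless rate selection:** A transmitter maximizes throughput subject to a minimum packet success probability. Delay-sensitive traffic needs this guarantee at all times.

**Safe reinforcement learning:** Each round is an episode of a Markov decision process (MDP), and every deployed policy must be feasible.

Given a known policy that meets the constraint with slack $\rho$, Pacchiano et al. (2021) achieve per-round safety with regret $O\big(\rho^{-1}\sqrt{NT\log(NT/\delta)}\big)$. To our knowledge, neither the exact order nor the constant of the optimal regret on a fixed instance was known.

In this paper, we show that the optimal regret is

$$
\Gamma\sqrt{8T\log\log T}\quad\text{(unknown horizon)},\qquad \Gamma\sqrt{8T\log(1/\delta)}\quad\text{(known horizon, }\delta\to0).
$$

The constant $\Gamma$ depends only on the shadow prices and on how accurately the optimal mixture can be evaluated from its own data. It does not involve the number of arms or their gaps. When $\Gamma>0$ and $\delta$ is fixed, regret $O(\sqrt T)$ is attainable with a known horizon, and on almost every instance it is unattainable without one. With one constraint, a horizon-free policy that has $O(\sqrt T)$ regret will, infinitely often, have violated the constraint in nearly all of its rounds so far.

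*Proof technique:* LP duality converts regret into the margin by which a policy exceeds the thresholds. For the lower bound, we consider the time at which a policy becomes unsafe under a slightly worse parameter. This time falls in only one of about $\log T$ geometric time scales, so at most scales it is unlikely. A change of measure, integrated over the parameter, then forces a margin of order $\sqrt{\log\log t/t}$. For the upper bound, we build a confidence region that pays for the choice of time scale once, rather than once per arm.

## 2 Problem Formulation

Playing arm $i\in\{1,\dots,N\}$ produces an outcome $o$ in a finite set $\mathcal O_i$ with probability $p_i(o;\theta)$, independently of the past. The unknown parameter $\theta$ lies in a known open set $\Theta\subseteq\mathbb R^d$. The functions $p_i(o;\cdot)$ are known polynomials that are positive on $\Theta$. An outcome carries a reward $c_{i0}(o)$ and constraint values $c_{i1}(o),\dots,c_{im}(o)$, all known and in $[0,1]$. Write

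$$
\mu_{ij}(\theta)=\sum_o p_i(o;\theta)c_{ij}(o),\qquad g_j(x,\theta)=\sum_i x_i\mu_{ij}(\theta).
$$

We omit the argument $\theta$ for the true parameter. The model of Saxena et al. (2020) has $m=1$, $\mathcal O_i=\{0,1\}$, $p_i(1;\theta)=\theta_i$, $c_{i0}(o)=r_io$ and $c_{i1}(o)=o$.

In round $t$, a policy chooses $x_t$ in the probability simplex $\Delta_N$, as a measurable function of the history and an independent seed. It then plays $i(t)\sim x_t$.

*Stationary optimal policy:* The benchmark is the value $r^*$ of

$$
LP(\theta):\quad\text{maximize } g_0(x)\ \text{ over } x\in\Delta_N\quad\text{subject to } g_j(x)\ge\eta_j,\quad j=1,\dots,m.
$$

By duality, $r^*=\min_{\lambda\ge0}\max_i\big[\mu_{i0}+\sum_{j\ge1}\lambda_j(\mu_{ij}-\eta_j)\big]$. Let $\Lambda^*$ be the set of minimizers.

*Assumptions:* The learner knows $x^0\in\Delta_N$ and $\rho\in(0,1]$ such that $g_j(x^0,\theta')\ge\eta_j+\rho$ for all $j\ge1$ and $\theta'\in\Theta$. Our exact results concern the set $\Theta_1$ of parameters for which the LP has a unique solution $x^*$. The dual solution need not be unique.

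Let $S$ be the support of $x^*$ and let $P_S(\theta')=(p_i(\cdot;\theta'))_{i\in S}$. We call $\theta\in\Theta_1$ *regular* if, as $e=P_S(\theta')-P_S(\theta)$ tends to zero with $\theta'\in\Theta$, the distance from $e$ to the range of the derivative $DP_S(\theta)$ is $o(\|e\|)$. In affine models every $\theta\in\Theta_1$ is regular. In general, Lebesgue-almost every $\theta\in\Theta_1$ is regular (Appendix C).

*Regret and violation:* Let $\operatorname{reg}(x)=[r^*-g_0(x)]_+$ and $\operatorname{vio}(x)=\max_{j\ge1}[\eta_j-g_j(x)]_+$. Define

$$
\mathcal R(T)=\sum_{t\le T}\operatorname{reg}(x_t),\qquad \mathcal V(T)=\#\{t\le T:\operatorname{vio}(x_t)>0\}.
$$

A policy is *$\delta$-safe up to $T$* if $\Pr_\theta(\mathcal V(T)>0)\le\delta$ for every $\theta\in\Theta$. It is *$\delta$-safe* if this holds for all $T$. On a run without violations, $\mathcal R(T)$ is the usual pseudo-regret.

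*Price of safety:* Let $I_i(\theta)$ be the Fisher information matrix of arm $i$, and let $I^*=\sum_ix_i^*I_i(\theta)$. Define

$$
\sigma_j=\sup\big\{v^\top\nabla_\theta g_j(x^*,\theta):v^\top I^*v\le1\big\},\qquad
\Gamma(\theta)=\max_{\lambda\in\Lambda^*}\sum_{j=1}^m\lambda_j\sigma_j,
$$

where the gradient is taken with $x^*$ held fixed. By Cauchy–Schwarz, $\sigma_j^2\le\sum_ix_i^*\operatorname{Var}_i(c_{ij})\le1/4$. The first inequality is an equality when the outcome laws can vary freely. Lemma 1 below then gives $\Gamma\le1/(2\rho)$.

## 3 Algorithm and Regret Analysis

### 3.1 SafeLinCon

Let $k_i(t)$ be the number of plays of arm $i$ before round $t$. Let $\hat p_{i,t}$ be its empirical outcome law, taken to be uniform if $k_i(t)=0$, and let $\hat\mu_{ij,t}$ be the corresponding means. Define

$$
\ell_t=\log\frac{8N(m+1)t^3}{\delta},\qquad b_{i,t}=\min\Big\{1,\sqrt{\frac{\ell_t}{2k_i(t)}}\Big\},\qquad b_t(x)=\sum_ix_ib_{i,t}.
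$$

The algorithm has a parameter $T_0$, set to $T$ if the horizon is known and to $1$ otherwise. With $K=\sum_i|\mathcal O_i|$ and $C_0=4N+2K+8$, let

$$
w_t=1+\big|\lfloor\log t\rfloor-\lfloor\log T_0\rfloor\big|,\qquad L_t=\log\frac{w_t}{\delta},\qquad \beta(t,q)=L_t+C_0\log(L_t+q+5).
$$

The confidence region $\mathcal C_t$ consists of all $\theta'\in\Theta$ that satisfy

$$
|\mu_{ij}(\theta')-\hat\mu_{ij,t}|\le b_{i,t}\quad\text{for all } i \text{ and all } j\ge0, \tag{1}
$$

$$
\sum_{i:\,k_i(t)\ge e^{-q}t}k_i(t)\,\mathrm{KL}\big(\hat p_{i,t},p_i(\theta')\big)\le\beta(t,q)\quad\text{for all integers } q\ge1. \tag{2}
$$

**Algorithm 1 (SafeLinCon).** Set $x^{\mathrm e}=(1-\rho)x^0+(\rho/N)\mathbf 1$. In each round $t$:

1. Let $\mathcal X_t$ be the set of $x\in\Delta_N$ such that, for every $j\ge1$,
$$g_j(x,\theta')\ge\eta_j\ \text{ for all }\theta'\in\mathcal C_t,\qquad \sum_ix_i(\hat\mu_{ij,t}+b_{i,t})\ge\eta_j.$$
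2. Let $y_t$ maximize $\sum_ix_i\tilde r_{i,t}$ over $\mathcal X_t$, where $\tilde r_{i,t}=\hat\mu_{i0,t}+(1+2/\rho)b_{i,t}$. If $\mathcal X_t$ is empty, let $y_t=x^0$.
3. Draw $i(t)$ from $x_t=(1-t^{-2/3})y_t+t^{-2/3}x^{\mathrm e}$ and observe the outcome.

The inflated index in step 2 is due to Pacchiano et al. (2021). The sharp constant comes from (2). When the model is affine and $\Theta$ is convex, $\mathcal C_t$ is convex and step 2 is a robust LP over a convex uncertainty set.

### 3.2 Regret and Violation Bounds

**Theorem 1 (safety and finite-time regret).** *For all $\delta\in(0,1)$ and $T_0\ge1$, SafeLinCon is $\delta$-safe. For every $\theta\in\Theta$, it almost surely violates the constraints only finitely often, and*

$$
\mathbb E[\mathcal R(T)]\le\frac4\rho\Big(N+\sqrt{2NT\ell_T}\Big)+3T^{1/3}+1.
$$

A set $D\subseteq\mathbb N$ has *logarithmic density zero* if $\sum_{T\in D,\,T\le M}1/T=o(\log M)$.

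**Theorem 2 (unknown horizon).** *Let $\phi(T)=\sqrt{8T\log\log T}$.*

*(a) For fixed $\delta$ and $T_0=1$, SafeLinCon satisfies $\mathbb E\big[(\mathcal R(T)-\Gamma\phi(T))_+\big]=o(\phi(T))$ at every regular $\theta$.*

*For any policy, the following statements hold at almost every $\theta\in\Theta_1$.*

*(b) Almost surely on the event $\{\mathcal V(T)=o(T)\}$, for every $\gamma<\Gamma$, we have $\mathcal R(T)\ge\gamma\phi(T)$ for all $T$ outside a set of logarithmic density zero. Consequently, for any event $A\subseteq\{\mathcal V(T)=o(T)\}$ of positive probability,*

$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathcal R(T)\mid A]}{\phi(T)}\ge\Gamma.
$$

*(c) If $m=1$, $\Gamma>0$ and $\mathbb E[\mathcal R(T)]=o(\phi(T))$, then $\limsup_T\mathcal V(T)/T=1$ almost surely.*

For a $\delta$-safe policy, $A$ can be the event that no violation ever occurs. By (a), SafeLinCon attains equality in (b).

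**Theorem 3 (known horizon).** *Let $\delta=\delta_T\to0$ with $\log(1/\delta)\le T^{1/7}$, and let $\psi(T)=\sqrt{8T\log(1/\delta)}$.*

*(a) With $T_0=T$, SafeLinCon satisfies $\mathbb E\big[(\mathcal R(T)-\Gamma\psi(T))_+\big]=o(\psi(T))$ at every regular $\theta$. If $\delta$ is instead fixed, then $\mathbb E[\mathcal R(T)]=O(\sqrt T)$.*

*(b) For any sequence of policies that are $\delta_T$-safe up to $T$, every $\theta\in\Theta_1$ and every $\gamma<\Gamma$, we have $\Pr_\theta(\mathcal R(T)\ge\gamma\psi(T))\to1$.*

The exceptional null set in Theorem 2 cannot be removed, as we show at the end of Appendix B. In the proofs, $C$ and $c$ denote positive constants that do not depend on $t$, $T$, $n$ or $\delta$.

### 3.3 LP Perturbation Analysis

**Lemma 1.** *Let $\theta\in\Theta_1$.*

*(a) For all $x\in\Delta_N$, $\ \|x-x^*\|_1\le C(\operatorname{reg}(x)+\operatorname{vio}(x))$.*

*(b) For all $x\in\Delta_N$ and $\lambda\in\Lambda^*$, $\ r^*-g_0(x)\ge\sum_j\lambda_j(g_j(x)-\eta_j)$. In particular, $\|\lambda\|_1\le1/\rho$.*

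*(c) For each $\kappa\in\mathbb R_+^m$ there are $h\in\mathbb R^N$ and $a_0>0$ such that, for $0\le a\le a_0$, the point $x^*+ah$ lies in $\Delta_N$ and*

$$
g_j(x^*+ah)\ge\eta_j+a\kappa_j\quad(j\ge1),\qquad g_0(x^*+ah)=r^*-a\max_{\lambda\in\Lambda^*}\lambda^\top\kappa.
$$

*Proof.* The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). Apply this to $\{x\in\Delta_N:g_0(x)\ge r^*,\ g_j(x)\ge\eta_j\ \forall j\ge1\}=\{x^*\}$ to get (a).

For (b), average the inequalities $\mu_{i0}+\sum_j\lambda_j(\mu_{ij}-\eta_j)\le r^*$ with weights $x_i$. Taking $x=x^0$ bounds $\|\lambda\|_1$.

For (c), raise the thresholds to $\eta+a\kappa$. For small $a$, $x^0$ remains feasible. The new value is the minimum, over the finitely many dual vertices, of the old dual objective minus $a\lambda^\top\kappa$. On some interval $[0,a_0]$ this minimum is attained at a vertex that was optimal for $a=0$, so the value is $r^*-a\max_{\Lambda^*}\lambda^\top\kappa$. Let $x^1$ be optimal at $a_0$ and take $h=(x^1-x^*)/a_0$. ∎

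### 3.4 Safety Margin Bounds

The first two lemmas give the upper bounds. Their proofs are in Appendices A and B.

**Lemma 2.** *Under any policy, let $E_n$ be the event that the true parameter fails (2) in some round $t\in[e^n,e^{n+1})$. Then $\sum_{n\ge0}\Pr(E_n)\le\delta/2$.*

**Lemma 3.** *Let $\theta$ be regular, $\epsilon>0$, $T_0\in\{1,T\}$ and $\log(1/\delta)\le T^{1/7}$. Fix $q\ge1$ with $e^{-q}<\min_{i\in S}x_i^*$. For large $T$, SafeLinCon satisfies*

$$
\mathcal R(T)\le(\Gamma+\epsilon)\sum_{t\le T}\sqrt{\frac{2\beta(t,q)}t}+Z_T,\qquad\text{where } Z_T\ge0 \text{ and } \mathbb E[Z_T]=O(\sqrt T).
$$

The lower bounds compare $\theta$ with nearby parameters at which a constraint is harder to meet. Write $\bar x_t=t^{-1}\sum_{s\le t}x_s$.

**Definition 1:** A *probe* for constraint $j$ consists of open balls $B\subseteq\Theta$ and $U\subseteq\mathbb R^N$, a direction $v\in\mathbb R^d$, and numbers $\kappa,u_0>0$. All these data, including centers and radii, are rational. The set $B'=\{\theta-uv:\theta\in B,\ 0\le u\le u_0\}$ must have compact closure in $\Theta$. For all $\theta\in B$, $x\in U\cap\Delta_N$ and $0\le u\le u_0$, we require

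$$
\sum_ix_i\,\mathrm{KL}\big(p_i(\theta),p_i(\theta-uv)\big)\le u^2/2, \tag{3}
$$

$$
g_j(x,\theta-uv)\le g_j(x,\theta)-\kappa u. \tag{4}
$$

There are countably many probes. For every $\theta\in\Theta_1$ and rational $\kappa\in(0,\sigma_j)$, some probe with this $\kappa$ has $\theta\in B$ and $x^*\in U$. Indeed, choose a rational $v$ with $v^\top I^*v<1$ and $v^\top\nabla_\theta g_j(x^*,\theta)>\kappa$. Taylor's theorem and continuity then give (3) and (4) for small enough $B$, $U$ and $u_0$.

**Definition 2:** Given a probe and $\alpha>0$, a run is *cautious at $(t,u)$* if $\bar x_t\notin U$, or if fewer than $\alpha t$ rounds $s\le t$ have both $x_s\in U$ and $g_j(x_s)<\eta_j+\kappa u$.

**Definition 3:** Given $\epsilon\in(0,1/4)$, the time grid is $t_n=\lceil(1+\epsilon)^n\rceil$.

The next two lemmas use (3) but not (4).

**Lemma 4.** *Fix a probe and $\epsilon$. Let $L>0$ and suppose that $u=\sqrt{2(1-\epsilon)L/t}\le u_0$. For every policy, every $\theta\in B$ and every event $E$ determined by the first $t$ rounds,*

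$$
\Pr_\theta(E,\ \bar x_t\in U)\le e^{(1-\epsilon/2)L}\Pr_{\theta-uv}(E)+e^{-cL},
$$

*where $c$ depends only on the probe and $\epsilon$.*

*Proof.* The log-likelihood ratio of $\theta$ against $\theta-uv$ after $t$ rounds is

$$
t\sum_i\bar x_{i,t}\,\mathrm{KL}\big(p_i(\theta),p_i(\theta-uv)\big)+M_t,
$$

where $M$ is a $\Pr_\theta$-martingale with increments bounded by $Cu$. If $\bar x_t\in U$, the first term is at most $(1-\epsilon)L$ by (3). Azuma's inequality gives

$$
\Pr_\theta(M_t>\epsilon L/2)\le\exp\big(-\epsilon^2L^2/(8C^2tu^2)\big)\le e^{-cL}.
$$

On the rest of $E\cap\{\bar x_t\in U\}$, the likelihood ratio is at most $e^{(1-\epsilon/2)L}$. ∎

The following lemma is the source of the iterated logarithm. It makes no safety assumption.

**Lemma 5.** *Fix a policy, a probe and $\epsilon$, and let $u_n=\sqrt{2(1-\epsilon)(\log n)/t_n}$. Let $\tau(\theta')$, $\theta'\in\Theta$, be stopping times, jointly measurable in $\theta'$ and the run. Suppose that $\tau(\theta-uv)\le\tau(\theta)$ for $\theta\in B$ and $0\le u\le u_0$. Then for almost every $\theta\in B$, $\Pr_\theta$-almost surely on $\{\tau(\theta)=\infty\}$, the set*

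$$
\{n:\ \tau(\theta-u_nv)\le t_n\ \text{ and }\ \bar x_{t_n}\in U\}
$$

*has natural density zero.*

*Proof.* Consider only $n$ large enough that $u_n\le u_0$, and put $t_n'=t_n/n$. If $\tau(\theta)=\infty$ and $n$ belongs to the set above, then one of the following events occurs:

$$
F_n(\theta)=\{\tau(\theta-u_nv)\le t_n'<\tau(\theta)\},\qquad
F_n'(\theta)=\{t_n'<\tau(\theta-u_nv)\le t_n,\ \bar x_{t_n}\in U\}.
$$

*Early stopping.* Let $f_n(\theta')=\Pr_{\theta'}(\tau(\theta')\le t_n')$. By the monotonicity of $\tau$ and then Pinsker's inequality,

$$
\Pr_\theta(F_n(\theta))=\Pr_\theta\big(\tau(\theta-u_nv)\le t_n'\big)-f_n(\theta)\le f_n(\theta-u_nv)-f_n(\theta)+Cu_n\sqrt{t_n'}.
$$

Since $0\le f_n\le1$, the integral of $f_n(\theta-u_nv)-f_n(\theta)$ over $B$ is at most the volume of $(B-u_nv)\setminus B$. This volume is $O(u_n)$. Therefore

$$
\int_B\Pr_\theta(F_n(\theta))\,d\theta\le C\sqrt{(\log n)/n}. \tag{5}
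$$

*Late stopping.* Apply Lemma 4 with $L=\log n$ and substitute $\theta'=\theta-u_nv$. This gives

$$
\frac1n\int_B\Pr_\theta(F_n'(\theta))\,d\theta\le n^{-\epsilon/2}\int_{B'}\Pr_{\theta'}\big(t_n'<\tau(\theta')\le t_n\big)\,d\theta'+Cn^{-1-c}. \tag{6}
$$

A given time $s$ lies in only finitely many of the intervals $(t_n',t_n]$. If $n_1$ is the largest such index, every other one has $t_n>t_{n_1}/n_1$, and hence $n\ge n_1-C\log n_1$. It follows that

$$
\sup_s\sum_nn^{-\epsilon/2}\,\mathbf 1\{t_n'<s\le t_n\}<\infty.
$$

Thus the right side of (6) is summable in $n$.

Together with (5), this shows that $\int_B\sum_nn^{-1}\Pr_\theta(F_n\cup F_n')\,d\theta<\infty$. For almost every $\theta$, the sum $\sum_nn^{-1}\mathbf 1_{F_n\cup F_n'}$ is therefore almost surely finite. Kronecker's lemma gives density zero. ∎

The last lemma converts margins into regret. It is deterministic.

**Lemma 6.** *Let $\theta\in\Theta_1$ and $0<\gamma<\Gamma$. There are rationals $\epsilon,\alpha,\zeta>0$ and at most $m$ probes, each with $\theta\in B$, such that the following holds for all large $T$ and all $L>0$. Suppose that $\mathcal R(T)+\mathcal V(T)\le\zeta T$. Suppose also that, for each of these probes and each $t_n\in[\epsilon T,T]$, the run is cautious at $(t_n,u_n)$, where the $u_n$ are any numbers with $u_n\ge\sqrt{2(1-2\epsilon)L/t_n}$. Then $\mathcal R(T)\ge\gamma\sqrt{8TL}$.*

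*Proof.* Let $\lambda\in\Lambda^*$ attain $\Gamma$. For each $j$ with $\sigma_j>0$, choose a probe with $\theta\in B$, $x^*\in U$ and slope $\kappa_j$, such that $\gamma'=\sum_{j:\sigma_j>0}\lambda_j\kappa_j>\gamma$. Choose $\epsilon$ with

$$
\gamma'(1-2\epsilon)^{3/2}(1-2\sqrt\epsilon)\ge\gamma,
$$

and set $\alpha=\epsilon^2/(m+1)$.

By Lemma 1(a), $\sum_{s\le T}\|x_s-x^*\|_1\le C\zeta T$. For small enough $\zeta$, this has two consequences. First, $\bar x_{t_n}$ lies in every $U$ whenever $t_n\in[\epsilon T,T]$. Second, in all but $\alpha\epsilon T$ of the first $T$ rounds, $x_s$ is feasible and lies in every $U$.

Fix $t_n\in[\epsilon T,T]$. By cautiousness, all but $(m+1)\alpha t_n=\epsilon^2t_n$ of the rounds in $(t_{n-1},t_n]$ are feasible and have margin at least $\kappa_ju_n$ in each probed constraint. By Lemma 1(b), each such round has regret at least $\gamma'u_n$. For large $n$ we have $t_n-t_{n-1}\ge(\epsilon-\epsilon^2)t_n$, so

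$$
\mathcal R(T)\ge\gamma'(1-2\epsilon)^{3/2}\sqrt{2L}\;\epsilon\sum_{\epsilon T\le t_n\le T}\sqrt{t_n}.
$$

Summing the geometric series gives

$$
\sum_{\epsilon T\le t_n\le T}\sqrt{t_n}\ge\frac{\sqrt T-\sqrt{\epsilon(1+\epsilon)T}}{\sqrt{1+\epsilon}-1}\ge\frac2\epsilon(1-2\sqrt\epsilon)\sqrt T,
$$

which proves the claim. ∎

### 3.5 Proof of Regret and Violation Bounds

**Proof of Theorem 1:** Let $H_t$ be the event that the true parameter satisfies (1). Hoeffding's inequality and a union bound over arms, coordinates and counts give $\Pr(H_t^c)\le\delta/(4t^2)$. With Lemma 2, this shows that $\theta\in\mathcal C_t$ for all $t$ with probability at least $1-\delta$. By Borel–Cantelli, almost surely $\theta\in\mathcal C_t$ for all large $t$.

If $\theta\in\mathcal C_t$, then $y_t$ is feasible. The mixture $x^{\mathrm e}$ is always feasible, because $g_j(x^{\mathrm e})\ge g_j(x^0)-\rho$. Hence $x_t$ is feasible, which proves the safety claims.

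The regret bound follows the argument of Pacchiano et al. (2021). On $H_t$, let $z=(1-a)x^*+ax^0$, where $a\rho=2(1-a)b_t(x^*)$. For $\theta'\in\mathcal C_t$ and $j\ge1$,

$$
g_j(z,\theta')\ge(1-a)\big(\eta_j-2b_t(x^*)\big)+a(\eta_j+\rho)=\eta_j.
$$

The point $z$ is also feasible for $\theta$, so it meets the second condition in step 1. Thus $z\in\mathcal X_t$. Since $a\le2b_t(z)/\rho$,

$$
\tilde r_t^\top y_t\ge\tilde r_t^\top z\ge g_0(z)+2b_t(z)/\rho\ge r^*.
$$

On $H_t$ we therefore have

$$
\operatorname{reg}(y_t)\le(4/\rho)\,b_t(y_t),\qquad\operatorname{vio}(y_t)\le2b_t(y_t), \tag{7}
$$

where the second inequality comes from the second condition in step 1. It follows that $\operatorname{reg}(x_t)\le(4/\rho)b_t(x_t)+t^{-2/3}+\mathbf 1_{H_t^c}$. Finally,

$$
\mathbb E\sum_{t\le T}b_t(x_t)=\mathbb E\sum_{t\le T}b_{i(t),t}\le N+\sqrt{2NT\ell_T}.\qquad∎
$$

**Proof of Theorems 2(a) and 3(a):** If $T_0=1$, then $\beta(t,q)\le\beta(T,q)$ for $t\le T$. If $T_0=T$, then

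$$
\beta(t,q)\le\beta(T,q)+(1+C_0)\log\big(2+\log(T/t)\big).
$$

In both cases, $\sum_{t\le T}\sqrt{2\beta(t,q)/t}\le\sqrt{8T\beta(T,q)}+O(\sqrt T)$.

For $T_0=1$ and fixed $\delta$, we have $\beta(T,q)\sim\log\log T$. For $T_0=T$, we have $\beta(T,q)\sim\log(1/\delta)$ if $\delta\to0$, and $\beta(T,q)$ is constant if $\delta$ is fixed. Apply Lemma 3 and let $\epsilon\to0$. ∎

**Proof of Theorem 2(b):** For a probe, a rational $\alpha$ and an integer $s_0$, let $\tau(\theta')$ be the first $t\ge s_0$ such that

$$
\#\{s\le t:\ x_s\in U,\ g_j(x_s,\theta')<\eta_j\}\ge\alpha t.
$$

By (4), these stopping times are monotone as Lemma 5 requires. Discard the null sets of Lemma 5 for all probes, all rational $\epsilon$ and $\alpha$, and all $s_0$.

Fix a remaining $\theta\in\Theta_1$ and a rational $\gamma\in(0,\Gamma)$, and take the data of Lemma 6. On $\{\mathcal V(T)=o(T)\}$, we have $\tau(\theta)=\infty$ for some $s_0$. If the run is not cautious at $(t_n,u_n)$ and $t_n\ge s_0$, then $\bar x_{t_n}\in U$, and (4) gives $\tau(\theta-u_nv)\le t_n$. By Lemma 5, such indices $n$ have density zero.

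Each such index affects only the horizons $T\in[t_n,t_n/\epsilon]$, so the affected horizons have logarithmic density zero. Consider any other large $T$. For $t_n\in[\epsilon T,T]$ we have $\log n\sim\log\log T$. Either $\mathcal R(T)>\zeta T/2$, or Lemma 6 applies with $L=\log\log T$. In both cases $\mathcal R(T)\ge\gamma\phi(T)$.

For the statement about expectations, average $\mathbf 1_A\mathcal R(T)/\phi(T)$ over $3\le T\le M$ with weights proportional to $1/T$, and apply Fatou's lemma. ∎

**Proof of Theorem 2(c):** Take a probe with $\theta\in B$ and $x^*\in U$. Multiply $v$ and $\kappa$ by a small rational so that (3) holds on all of $\Delta_N$. Lemmas 4 and 5 then hold without the condition on $\bar x_t$. For rational $\alpha\in(0,1)$, let $\tau(\theta')$ be the first $t\ge s_0$ such that

$$
\#\{s\le t:\ x_s\notin U\ \text{ or }\ g_1(x_s,\theta')<\eta_1\}\ge\alpha t.
$$

These times are again monotone, and we discard the corresponding countably many null sets.

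Since $\sum_n2^{-n}\mathbb E[\mathcal R(2^n)]<\infty$, we have $\mathcal R(T)=o(T)$ almost surely. By Lemma 1(a), only $o(T)$ feasible rounds then lie outside $U$. Hence, on $\{\limsup\mathcal V(T)/T<\alpha\}$, we have $\tau(\theta)=\infty$ for some $s_0$.

Take $\lambda\in\Lambda^*$ with $\lambda>0$. On this event, Lemma 5, (4) and Lemma 1(b) give, for a set of $n$ of density one,

$$
\mathcal R(t_n)\ge(1-\alpha)t_n\,\lambda\kappa u_n\ge c\,\phi(t_n).
$$

If the event had positive probability, averaging over $n$ and applying Fatou's lemma would contradict $\mathbb E[\mathcal R(T)]=o(\phi(T))$. Let $\alpha\uparrow1$. ∎

**Proof of Theorem 3(b):** Assume $\gamma>0$ and take the data of Lemma 6. Let $L=\log(1/\delta)$ and $u_n=\sqrt{2(1-\epsilon)L/t_n}$ for $t_n\in[\epsilon T,T]$. These numbers tend to zero as $T\to\infty$.

If the run is not cautious at $(t_n,u_n)$, then $\bar x_{t_n}\in U$. By (4), some $x_s$ with $s\le t_n$ is also infeasible for $\theta-u_nv$. Safety under $\theta-u_nv$ and Lemma 4 bound the probability of this by

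$$
\delta e^{(1-\epsilon/2)L}+e^{-cL}\to0.
$$

The number of pairs of a probe and an index $n$ is bounded, and $\Pr_\theta(\mathcal V(T)>0)\le\delta\to0$. With probability tending to one, either $\mathcal R(T)>\zeta T\ge\gamma\psi(T)$ or Lemma 6 applies. ∎

## 4 Related Work

For cumulative budget constraints, logarithmic regret is possible on nondegenerate instances (Flajolet and Jaillet, 2015; Li et al., 2021). Per-round safety was studied for linear bandits by Amani et al. (2019) and for randomized policies by Pacchiano et al. (2021). The latter is the closest earlier work, and it also gives a minimax lower bound. Hutchinson et al. (2024) obtain a leading term that is dimension-free up to logarithms on well-separated instances. Genalti et al. (2025) give data-dependent bounds that separate the costs of safety and of learning. Gangrade et al. (2024) show that regret and uncancelled violation cannot both be uniformly $o(\sqrt T)$. For MDPs, Liu et al. (2021) and Bura et al. (2022) achieve zero violation with $\widetilde O(\sqrt T)$ regret. These results do not identify the iterated logarithm or the leading constant.

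Iterated-logarithm lower bounds for sequential tests go back to Farrell (1964). Chen and Li (2015) use a related argument over disjoint time scales, and Duchi and Haque (2024) prove lower bounds for time-uniform estimation. Lemma 5 builds on this idea. Its almost-everywhere form is in the spirit of Le Cam's (1953) theorem on superefficiency.

Lemma 2 uses geometric peeling (Darling and Robbins, 1967; Magureanu et al., 2014) and the reverse-martingale method of Manole and Ramdas (2023). The bounds of Kaufmann and Koolen (2021) for sums of KL divergences contain one iterated logarithm per arm. The threshold in (2) has a single one for all arms that are played at a linear rate.

## 5 Examples

**Bernoulli arms.** In the model of Saxena et al. (2020), suppose that the unique optimum mixes arms 1 and 2, with $\theta_1<\eta<\theta_2$. The shadow price is $(r_1\theta_1-r_2\theta_2)/(\theta_2-\theta_1)$, and $\sigma_1^2=\sum_{i=1,2}x_i^*\theta_i(1-\theta_i)$. Therefore

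$$
\Gamma=\frac{r_1\theta_1-r_2\theta_2}{\theta_2-\theta_1}\sqrt{\eta(1-\eta)-(\eta-\theta_1)(\theta_2-\eta)}.
$$

In rate selection, the success probabilities are known to decrease with the rate. This only restricts $\Theta$ to an open subset, so it does not reduce $\Gamma$.

**Episodic MDPs.** Consider a finite-horizon tabular MDP with one constraint and a known initial law of full support. At each step $h$, state $s$ and action $a$, the reward, constraint value $c$ and next state $s'$ have an unknown joint law of full support on a product of finite sets. Suppose that there are at least two reward values, and scale episode totals to $[0,1]$. Take the deterministic Markov policies as arms and trajectories as outcomes. The model is polynomial, and every randomized Markov policy is a mixture of arms.

For almost every $\theta$, the optimal occupancy measure $d^*$ is unique and lies on a vertex or an edge of the occupancy polytope. All states are reachable, so the optimal mixture is unique. It is a Markov policy $\pi^*$ that randomizes at no more than one pair $(h,s)$. Let $V_h$ be its value function for the constraint.

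Perturb the one-step laws $p_{hsa}$ by $e_{hsa}$. To first order, the constraint value changes by $\sum_{h,s,a}d_h^*(s,a)\langle e_{hsa},c+V_{h+1}\rangle$. The Fisher information of the perturbation is $\sum_{h,s,a}d_h^*(s,a)\sum e_{hsa}^2/p_{hsa}$. Cauchy–Schwarz, with its equality case, gives

$$
\sigma_1^2=\sum_{h,s,a}d_h^*(s,a)\operatorname{Var}\big(c+V_{h+1}(s')\mid h,s,a\big).
$$

This is the Cramér–Rao variance familiar from policy evaluation (Jiang and Li, 2016). Since $\Gamma\le1/(2\rho)$, the leading term of the regret is at most $\rho^{-1}\sqrt{2T\log\log T}$, whatever the numbers of states and actions.

## 6 Conclusions and Further Work

We have determined the leading term of the optimal regret when linear constraints must hold in every round. At most time scales, a safe horizon-free learner must exceed each binding threshold by $\sigma_j\sqrt{2\log\log t/t}$. This margin is also sufficient, and its cost is given by the shadow prices.

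The sharp results are asymptotic, and their lower-order terms depend on the size of the model. SafeLinCon is not computationally efficient for MDPs, where it treats policies as arms. Two constants remain undetermined: the one for a known horizon with fixed $\delta$, and the one for instances with several optimal mixtures, which arise in MDPs with more than one constraint.

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66.

Amani, S., Alizadeh, M., and Thrampoulidis, C. (2019). Linear stochastic bandits under safety constraints. *NeurIPS*.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bura, A., HasanzadeZonuzy, A., Kalathil, D., Shakkottai, S., and Chamberland, J.-F. (2022). DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. *NeurIPS*.

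Chen, L. and Li, J. (2015). On the optimal sample complexity for best arm identification. arXiv:1511.03774.

Darling, D. A. and Robbins, H. (1967). Iterated logarithm inequalities. *Proceedings of the National Academy of Sciences*, 57.

Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. *COLT*.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35.

Flajolet, A. and Jaillet, P. (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.

Gangrade, A., Chen, T., and Saligrama, V. (2024). Safe linear bandits over unknown polytopes. *COLT*.

Genalti, G., Stradi, F. E., Castiglioni, M., Marchesi, A., and Gatti, N. (2025). Data-dependent regret bounds for constrained MABs. arXiv preprint.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.

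Hutchinson, S., Turan, B., and Alizadeh, M. (2024). Directional optimism for safe linear bandits. *AISTATS*.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

Kaufmann, E. and Koolen, W. M. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 22.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1.

Li, X., Sun, C., and Ye, Y. (2021). The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. *ICML*. arXiv:2102.06385.

Liu, T., Zhou, R., Kalathil, D., Kumar, P. R., and Tian, C. (2021). Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*.

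Magureanu, S., Combes, R., and Proutiere, A. (2014). Lipschitz bandits: Regret lower bounds and optimal algorithms. *COLT*.

Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Transactions on Information Theory*, 69.

Pacchiano, A., Ghavamzadeh, M., Bartlett, P., and Jiang, H. (2021). Stochastic bandits with linear constraints. *AISTATS*. arXiv:2006.10185.

Saxena, V., Gonzalez, J. E., and Jaldén, J. (2020). Thompson sampling for linearly constrained bandits. *AISTATS*. arXiv:2004.09258.

## Appendix A

We prove Lemma 2. Draw an infinite sequence of outcomes for each arm in advance, independently across arms. Let $\hat p_i^{(k)}$ be the empirical law of the first $k$ outcomes of arm $i$, and let $D_{i,k}=k\,\mathrm{KL}(\hat p_i^{(k)},p_i)$. Agrawal (2020) proves that

$$
\mathbb E\big[e^{sD_{i,k}}\big]\le(1-s)^{-(|\mathcal O_i|-1)}\qquad(k\ge1,\ 0\le s<1). \tag{8}
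$$

Fix $n$ and $q$. The quantities $w=w_t$, $L=L_t$ and $\beta=\beta(t,q)$ are constant on $[e^n,e^{n+1})$. Put $M=L+q+5\ge6$.

*One block of counts.* Let $J$ be an interval of positive integers with smallest element $k_0$ and largest element at most $(1+1/M)k_0$. Set $Y=\max_{k\in J}k_0\,\mathrm{KL}(\hat p_i^{(k)},p_i)$. The empirical laws form a reverse martingale, and $\exp(sk_0\,\mathrm{KL}(\cdot,p_i))$ is convex. Doob's inequality and (8) with $s=1-1/M$ give

$$
\Pr(Y\ge y)\le M^{|\mathcal O_i|-1}e^{-(1-1/M)y}.
$$

Integrating, we get $\mathbb E[e^{(1-2/M)Y}]\le1+(M-2)M^{|\mathcal O_i|-1}\le M^{|\mathcal O_i|}$. Since $(1-3/M)(1+1/M)\le1-2/M$,

$$
\mathbb E\exp\Big((1-3/M)\max_{k\in J}D_{i,k}\Big)\le M^{|\mathcal O_i|}. \tag{9}
$$

*All arms.* Every count that enters (2) lies in $[e^{n-q},e^{n+1})$. This range is covered by at most $(q+1)(M+1)+1\le M^2-1$ blocks. Each arm is either absent from (2) or has its count in one of these blocks, which gives at most $M^{2N}$ configurations.

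Use (9), independence across arms, Markov's inequality and a union bound over configurations. The probability that (2) fails for this $q$ at some $t\in[e^n,e^{n+1})$ is at most

$$
M^{2N+K}e^{-(1-3/M)\beta}\le M^{2N+K-C_0/2}e^{3-L}=\frac{e^3\delta}{wM^4}.
$$

Each value of $w$ occurs for at most two values of $n$, and $M\ge\log w+5+q$. Summing over $q$ and $n$,

$$
\sum_n\Pr(E_n)\le\frac{2e^3\delta}3\sum_{w\ge1}\frac1{w(\log w+5)^3}\le\frac{2e^3\delta}3\Big(\frac1{125}+\frac1{50}\Big)<\frac\delta2.\qquad∎
$$

## Appendix B

We prove Lemma 3, using Theorem 1 and (7). Here $o(1)$ denotes a deterministic quantity that vanishes as $T\to\infty$, uniformly over the rounds considered. Note that $\ell_T=O(T^{1/7})$. Write $b_t^{\max}=\max_ib_{i,t}$.

*Step 1: the sampling proportions.* Let $G$ be the event that, for all $t\in[\sqrt T,T]$, the event $H_t$ holds and, for all $i$ and $o$,

$$
k_i(t)\ge\frac{\rho t^{1/3}}N,\qquad\Big|k_i(t)-\sum_{s<t}x_{i,s}\Big|\le t^{3/4},\qquad|\hat p_{i,t}(o)-p_i(o;\theta)|\le t^{-1/12}.
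$$

We have $x_{i,s}\ge\rho s^{-2/3}/N$. The inequalities of Chernoff, Azuma and Hoeffding, the last with a union bound over counts, show that the displayed conditions fail with probability smaller than any inverse power of $T$. Including the events $H_t$, we get $\Pr(G^c)=O(T^{-1/2})$.

On $G$, $b_t^{\max}\le C\sqrt{\ell_T}\,t^{-1/6}=o(1)$ for $t\in[\sqrt T,T]$. By (7) and Lemma 1(a), $\|x_t-x^*\|_1\le o(1)$ in these rounds. Therefore $|k_i(t)/t-x_i^*|\le o(1)$ for $t\in[T^{2/3},T]$. In Steps 2 and 3 we work on $G$ and in this range of $t$.

*Step 2: the width of the confidence region.* For $e=(e_i)_{i\in S}$, define

$$
\|e\|_*^2=\sum_{i\in S}x_i^*\sum_o\frac{e_i(o)^2}{p_i(o;\theta)}.
$$

Let $\hat P_t=(\hat p_{i,t})_{i\in S}$ and

$$
a_t=\sqrt{2\beta(t,q)/t}+\|\hat P_t-P_S(\theta)\|_*\le o(1).
$$

By the choice of $q$, every arm of $S$ enters (2). For $\theta'\in\mathcal C_t$, Pinsker's inequality then shows that $P_S(\theta')$ is within $o(1)$ of $\hat P_t$, and hence of $P_S(\theta)$. A second-order expansion gives

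$$
\sum_{i\in S}k_i(t)\,\mathrm{KL}\big(\hat p_{i,t},p_i(\theta')\big)\ge\big(\tfrac12-o(1)\big)\,t\,\|P_S(\theta')-\hat P_t\|_*^2.
$$

Thus $\|P_S(\theta')-P_S(\theta)\|_*\le(1+o(1))a_t$.

The difference $g_j(x^*,\theta')-g_j(x^*,\theta)$ is a linear functional of $P_S(\theta')-P_S(\theta)$. Since $\|DP_S(\theta)v\|_*^2=v^\top I^*v$, this functional has norm $\sigma_j$ on the range of $DP_S(\theta)$. By regularity,

$$
|g_j(x^*,\theta')-g_j(x^*,\theta)|\le(\sigma_j+o(1))\,a_t\qquad\text{for all }\theta'\in\mathcal C_t. \tag{10}
$$

*Step 3: the regret of one round.* Apply Lemma 1(c) with $\kappa_j=\sigma_j+\rho\epsilon/2$, and let $z_t=x^*+a_th$. By (1) and $H_t$, we have $|g_j(h,\theta')-g_j(h,\theta)|\le2b_t^{\max}\|h\|_1$ on $\mathcal C_t$. With (10), this gives

$$
g_j(z_t,\theta')\ge\eta_j+a_t\big(\rho\epsilon/2-o(1)\big)\ge\eta_j\qquad(\theta'\in\mathcal C_t,\ j\ge1).
$$

The point $z_t$ is also feasible for $\theta$, so $z_t\in\mathcal X_t$. Since $\|\lambda\|_1\le1/\rho$ on $\Lambda^*$, we have $\operatorname{reg}(z_t)\le(\Gamma+\epsilon/2)a_t$.

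The index $\tilde r_{i,t}$ is within $(4/\rho)b_t^{\max}$ of $\mu_{i0}$. The optimality of $y_t$ therefore implies

$$
\operatorname{reg}(y_t)\le(\Gamma+\epsilon/2)a_t+(4/\rho)\,b_t^{\max}\|y_t-z_t\|_1. \tag{11}
$$

By (7), $\operatorname{vio}(y_t)\le2b_t(x^*)+2b_t^{\max}\|y_t-x^*\|_1$. Insert this in Lemma 1(a) and absorb the last term to obtain

$$
\|y_t-z_t\|_1\le C\big(a_t+\operatorname{reg}(y_t)+b_t(x^*)\big).
$$

We also have $b_t(x^*)\le C\sqrt{\ell_T/t}$, so $b_t^{\max}b_t(x^*)\le C\ell_Tt^{-2/3}$. Substituting in (11) and adding the cost $t^{-2/3}$ of mixing with $x^{\mathrm e}$, we get, for large $T$,

$$
\operatorname{reg}(x_t)\le(\Gamma+\epsilon)a_t+C\ell_Tt^{-2/3}.
$$

*Step 4: summation.* The inequality of Lemma 3 now holds with

$$
Z_T=\mathcal R(\lceil T^{2/3}\rceil)+T\mathbf 1_{G^c}+C\ell_TT^{1/3}+(\Gamma+\epsilon)\mathbf 1_G\sum_{T^{2/3}\le t\le T}\|\hat P_t-P_S(\theta)\|_*.
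$$

The first three terms have expectation $O(\sqrt T)$, by Theorem 1, Step 1 and $\ell_T=O(T^{1/7})$. On $G$, each arm of $S$ has $k_i(t)\ge ct$. Each coordinate of $\hat P_t-P_S(\theta)$ is then at most $(ct)^{-1}$ times the maximum absolute value of a centered random walk with $t$ bounded steps. By Doob's inequality, its expectation on $G$ is $O(t^{-1/2})$. Hence $\mathbb E[Z_T]=O(\sqrt T)$. ∎

*The null set in Theorem 2 is necessary.* Fix a regular $\theta^\circ$ with optimal support $S^\circ$ and $\Gamma(\theta^\circ)>0$. Take $T_0=1$ and add to $\mathcal C_t$ the condition

$$
\sum_{i\in S^\circ}k_i(t)\Big[\mathrm{KL}\big(\hat p_{i,t},p_i(\theta')\big)-\mathrm{KL}\big(\hat p_{i,t},p_i(\theta^\circ)\big)\Big]\le\log(1/\delta).
$$

Under $\theta'$, the left side is the logarithm of a likelihood-ratio martingale. By Ville's inequality, the modified policy is $2\delta$-safe. At $\theta^\circ$, the proof above applies with $\beta(t,q)$ replaced by $\log(1/\delta)+Ct\|\hat P_t-P_{S^\circ}(\theta^\circ)\|_*^2$. This policy therefore has expected regret $O(\sqrt T)$ at $\theta^\circ$ without knowing the horizon.

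## Appendix C

We show that almost every $\theta\in\Theta_1$ is regular. Fix one of the finitely many sets $S$, and let $r$ be the maximal rank of $DP_S$ on $\mathbb R^d$. The case $r=0$ is trivial. We use three standard facts (Bochnak et al., 1998).

1. The image $Q=P_S(\mathbb R^d)$ is a semialgebraic set of dimension $r$.
2. There is a semialgebraic set $Q_0\subseteq Q$ of dimension less than $r$ such that $Q$ is an $r$-dimensional $C^1$ submanifold near each point of $Q\setminus Q_0$.
3. A semialgebraic subset of $\mathbb R^d$ with empty interior is Lebesgue-null.

The set where $DP_S$ has rank less than $r$ lies in the zero set of a nonzero polynomial, so it is null. By the constant rank theorem, the image of every nonempty open set contains an $r$-dimensional manifold. Hence $P_S^{-1}(Q_0)$ has empty interior and is also null.

At any other $\theta$, the range of $DP_S(\theta)$ is contained in the tangent space of $Q$ at $P_S(\theta)$. Both have dimension $r$, so they are equal. A point of a $C^1$ submanifold at distance $\varepsilon$ from the base point lies within $o(\varepsilon)$ of the affine tangent space there. This is the definition of regularity. ∎
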